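# HOW MUCH MUST BE REMEMBERED: A SHARP THRESHOLD FOR CERTIFIED CONTROL WITH FADING MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that keeps only its last $m$ steps treats many histories as one state. Robust offline reinforcement learning can certify such a policy by charging for the variation among those histories, but the known bound on the certificate gap becomes vacuous as the horizon $T$ grows. We determine how quickly this variation must fade for a fixed memory to suffice at every horizon. Let $\Gamma(m)$ be the largest squared Hellinger distance between the outcome laws of two histories that share their last $m$ steps, and let $\gamma=\limsup_m m\Gamma(m)$. For communicating environments with finitely many actions and outcomes, known supports, and nonzero probabilities bounded below, the critical value is exactly $\gamma=1$. If $\gamma<1$, a window of length polynomial in $1/\varepsilon$ is certifiably $\varepsilon$-optimal per step at every horizon. For every $\gamma>1$, there is an environment in which the full history earns $(1-\delta)T$ while every agent with $T^{1-\delta}$ bits of memory earns at most $\delta T$. Under slightly faster decay than the critical order, the certificate gap is linear in both the horizon and the uncertainty radius. This gives the optimal rate for certification from one logged trajectory.

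## 1 INTRODUCTION

Controllers with partial observations must discard part of their past. The usual justification is that old events have little influence on the next outcome. Over a long horizon, however, a small influence acts many times, and the environment may amplify it. Accurate one-step prediction need not imply good control.

The paper *Choosing What to Remember* (Anonymous, 2027) accounts for discarded history through robust dynamic programming. Its method, COR-FQI, returns a policy and an interval containing both that policy's worst-case return and the full-history optimum. If the local uncertainty sets have diameter $d$, the width is at most $\min\{T,dT(T+1)/2\}$. For a fixed insufficient representation, this guarantee is eventually trivial. It leaves open whether any fixed amount of memory can be certified for long-run use.

Existing guarantees obtain control of the horizon from discounting, filter stability, exponential forgetting, or an underlying finite Markov model (Subramanian et al., 2022; Kara & Yüksel, 2022; Leon & Kara, 2026; Ortner et al., 2014). For uncontrolled processes, $1/2$ is the critical decay exponent for uniqueness of the stationary law (Johansson & Öberg, 2003; Berger et al., 2018), and Berger et al. (2023) ask whether there is a critical constant. We pose that question for optimal control and answer it. Appendix B compares the results and credits the methods.

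**Our approach.** Both ends of the interval are optimal values of slightly perturbed environments, so we study the sensitivity of the optimal value. Below the threshold, an agent can imitate an optimal trajectory that starts from a better history. This yields a Harnack inequality for optimal values. Above the threshold, we construct an environment that makes the agent record, in its own actions, the statistical evidence that it has forgotten something.

### 1.1 Statement of Contributions

1. For $\gamma<1$, the interval width is $O(Td^\kappa)$ for some $\kappa>0$. Memory independent of the horizon therefore suffices for certified near-optimal control (Theorem 4).
2. The constant $1$ is sharp. For every $\gamma>1$, agents may need almost linear memory to earn any appreciable reward. This covers randomized, time-dependent recurrent encoders that know the environment (Theorem 5).
3. If the total variation decays as $m^{-1/2}(\log m)^{-2}$, the width is $O(Td)$, although the value functions can have unbounded span (Theorem 6). Under polynomial decay, selection by certificate then attains the optimal certification rate (Corollary 7).

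## 2 PRELIMINARIES

Write $[x]_+=\max\{x,0\}$ and $\operatorname{span}(f)=\sup f-\inf f$. Constants $C$ may change between occurrences. They never depend on horizons, starting histories, or policies.

### 2.1 Histories, environments, and returns

The action set $\mathcal A$ and outcome set $\mathcal Y$ are finite. A *step* is a pair $(a,y)$, and a *history* is a left-infinite sequence of steps. The nominal environment is a time-homogeneous kernel $p(y\mid h,a)$ on a nonempty set $\mathsf H$ of histories. Appending a step of positive probability keeps a history in $\mathsf H$, and every member of $\mathsf H$ arises from a member of $\mathsf H$ in this way. Write $h\sim_m h'$ if the last $m$ steps agree.

Each step gives a reward $R_t\in[0,1]$. Let $G_t=R_1+\dots+R_t$, and let $H_t$ be the history after $t$ steps. Define
$$V_n(h)=\max_\pi\mathbb E_{h,\pi}G_n,\qquad \overline V_n=\sup_hV_n(h),\qquad \underline V_n=\inf_hV_n(h),\qquad s_n=\max_{j\le n}\operatorname{span}(V_j),$$
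where $\pi$ ranges over all history-dependent policies.

**Assumption 1 (Known supports and communication).** There are $m_0\ge1$, $\eta>0$, and $D<\infty$ with the following properties.

(i) The support of $p(\cdot\mid h,a)$ and the reward of each step are known and depend on $h$ only through its last $m_0$ steps. Every positive outcome probability is at least $\eta$.

(ii) For all $h,h'\in\mathsf H$, some policy started at $h$ reaches a history sharing its last $m_0$ steps with $h'$ in expected time at most $D$.

Condition (ii) is automatic when all outcomes have probability at least $\eta$. It also extends to every longer window, with a larger $D$: reach the first $m_0$ steps of that window, try to produce the rest, and repeat.

The assumption does not bound $s_n$. For example, let rewards be Bernoulli with mean $\frac12-\frac14(1+k)^{-\alpha}$, where $k$ is the time since one particular action was last used. For $0<\alpha<1$, $s_n$ has order $n^{1-\alpha}$.

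### 2.2 Windows and bounded-memory agents

The *window representation* $e_m$ retains the last $m$ steps. More generally, an *agent with $K$ bits of memory* has a state $Z_t$ in a set of size at most $2^K$. It draws $A_t$ from a distribution depending on $(t,Z_t)$, and $Z_{t+1}$ from one depending on $(t,Z_t,A_t,Y_t)$. Its design may use the kernel, the initial history, and the horizon.

## 3 PROBLEM DESCRIPTION

### 3.1 Fading conditional variation

With suprema over all actions and all $h\sim_m h'$, define
$$b(m)=\sup\mathrm{TV}\big(p(\cdot\mid h,a),p(\cdot\mid h',a)\big),\qquad \Gamma(m)=\sup\Big(1-\sum_y\sqrt{p(y\mid h,a)\,p(y\mid h',a)}\Big).$$
For $m\ge m_0$, these satisfy $b(m)^2/2\le\Gamma(m)\le b(m)^2/(4\eta)$. Set
$$\gamma=\limsup_{m\to\infty}m\,\Gamma(m).$$
Thus $b(m)=o(m^{-1/2})$ gives $\gamma=0$, and finite positive values of $\gamma$ correspond to the order $m^{-1/2}$.

### 3.2 Certified intervals

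Fix an initial history $h_0$ and a deployment family containing the nominal environment. Its conditionals lie on the nominal supports, within TV distance $\rho$ of the nominal ones. Let $J(\pi)$ be the worst-case expected $T$-step return, and let $J^\star=\sup_\pi J(\pi)$.

For $m\ge m_0$, COR-FQI assigns to each window and action a compact set of distributions on the known support. The sets are *calibrated* if each contains every deployment conditional at every history with that window. Let $d_m$ be their largest TV diameter. Dynamic programming with the least favorable distributions gives a policy $\widehat\pi^m$ and a value $L(e_m)$. The most favorable distributions give $U(e_m)$.

We use two results of Anonymous (2027). By their Theorem 5, calibrated sets satisfy
$$L(e_m)\le J(\widehat\pi^m)\le J^\star\le U(e_m).\tag{1}$$
By their Theorem 3, TV balls of radius $u+b+\rho$ about the empirical distributions are simultaneously calibrated with probability at least $1-\delta$. Here $b\ge b(m)$ is supplied. For a window–action pair visited $n\ge1$ times, among $n_{\rm pair}$ candidate pairs,
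$$u\le\sqrt{\log\big(2^{|\mathcal Y|}n_{\rm pair}\,n(n+1)/\delta\big)/(2n)}.\tag{2}$$

**The problem.** Determine when $(U(e_m)-L(e_m))/T$ tends to zero with $d_m$, uniformly in $T$. When it does not, determine whether a better certificate or a better encoder could succeed.

## 4 APPROACH: SENSITIVITY AND SYNCHRONIZATION

### 4.1 From interval width to sensitivity

An *$\varepsilon$-perturbation* is an environment, possibly time dependent, whose conditionals lie on the nominal supports and within TV distance $\varepsilon$ of $p$. Let $\omega_T(\varepsilon)$ be the supremum of $|\widetilde V_T(h)-V_T(h)|$ over histories and $\varepsilon$-perturbations, where $\widetilde V_T$ is the perturbed optimal value.

**Proposition 1 (Reduction to optimal values).** *Calibrated sets satisfy $U(e_m)-L(e_m)\le2\omega_T(d_m)$. Moreover, $\omega_j(\varepsilon)\le j^2\varepsilon$, and for every $n\ge1$,*
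$$\frac{\omega_T(\varepsilon)}T\le\max_{1\le j\le n}\frac{\omega_j(\varepsilon)}j+\frac{\operatorname{span}(V_n)}n.\tag{3}$$

The proof is in Appendix A.2.

### 4.2 A one-sided variance

A poor policy can have return variance of order $n^2$ simply by losing at random. We therefore measure only fluctuations that could improve on the optimum. Call $X=G_j-V_j(h)$ the *excess* of a $j$-step segment started at $h$. Define
$$f_n(w_0)=\sup\big\{\mathbb E_{h,\pi}[X+w]_+^2-w^2:\ 0\le j\le n,\ h,\ \pi,\ 0\le w\le w_0\big\},\qquad v_n=\sup_{w_0}f_n(w_0).$$
Since $\mathbb EX\le0$ and $|X|\le n$, we have $0\le v_n\le n^2$.

**Lemma 2 (Properties of the one-sided variance).**

*(i) If $X_1,\dots,X_Q$ are the excesses of consecutive segments of length at most $n$, then $\mathbb E[\sum_iX_i+w]_+^2\le w^2+Qv_n$ for $w\ge0$.*

*(ii) Suppose another environment assigns the same rewards to paths. Suppose that, under every policy, its $j$-step law has chi-square divergence at most $\chi^2$ from the nominal law at $h$, where $j\le n$. Then its optimal value is within $\chi\sqrt{v_n}$ of $V_j(h)$.*

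*(iii) With $\beta=4\sqrt{f_n(0)}+s_n+5$, every $w_0\ge0$ satisfies $v_n\le f_n(w_0)+2\beta^22^{-w_0/\beta}$.*

The proof is in Appendix A.3.

### 4.3 Synchronizing two histories

Suppose Assumption 1 holds and $\gamma<1$. Fix $\max\{\gamma,1/2\}<\gamma_0<\gamma_1<1$. Choose $k_0\ge m_0$ such that $\Gamma(m)\le\gamma_0/m$ for $m\ge k_0$.

**Lemma 3 (Stopped block coupling).** *There are an integer $\lambda\ge2$ and a constant $B$ with the following property. Let $h\sim_kh'$ with $k\ge k_0$, and run the same policy, viewed as a function of the new steps, from both histories. There is a stopping rule bounded by $(\lambda-1)k$ whose stopped path laws satisfy $P'\le BP$. These laws can be coupled to produce the same path, of full length $(\lambda-1)k$, with probability at least $\lambda^{-\gamma_1}$.*

The proof is in Appendix A.4. Call the last event a *success*, and set $k_j=k_0\lambda^j$. A *guide* starts at $h$ and uses a prescribed policy. A *follower* starts at an arbitrary $h'$. Each has its own clock.

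- $\mathrm{Sync}_0$: pause the guide, and steer the follower until their last $k_0$ steps agree.
- $\mathrm{Sync}_{j+1}$: run $\mathrm{Sync}_j$, then one *level-$j$ block* from Lemma 3 with $k=k_j$ and the continuation of the guide's policy. Repeat both operations until the block succeeds.

The follower uses a legitimate randomized policy. It runs its own block first, then simulates the guide's block from the conditional law of the coupling. Given everything before a block, each process has its correct law in that block.

After $\mathrm{Sync}_J$, the last $k_J$ steps agree, and the follower has taken at least $k_J-k_0$ steps. Each call of $\mathrm{Sync}_{j+1}$ makes at most $\lambda^{\gamma_1}$ attempts on average. Hence
$$\mathbb E[\text{number of level-}j\text{ blocks}]\le(k_J/k_j)^{\gamma_1},\qquad \mathbb E[\text{time used by either process}]\le Ck_J.\tag{4}$$
The first bound also counts calls of $\mathrm{Sync}_j$. The second follows by summing a geometric series, using $\gamma_1<1$.

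## 5 THEORETICAL GUARANTEES

### 5.1 Below the threshold

**Theorem 4 (Bounded memory suffices).** *Under Assumption 1, if $\gamma<1$, there are $C,\kappa>0$ such that $\omega_T(\varepsilon)\le CT\varepsilon^\kappa$ for all $T$ and $\varepsilon\in(0,1]$. Consequently, calibrated sets satisfy*
$$J^\star-J(\widehat\pi^m)\le U(e_m)-L(e_m)\le2CT\,d_m^{\,\kappa}.$$
*In particular, a window of length $O(\varepsilon^{-2/\kappa})$ supports a policy with nominal return at least $V_T(h_0)-\varepsilon T$, for every $T$.*

The proof (Appendix A.5) measures returns against a benchmark taken from a shorter horizon. Synchronization bounds the shortfall from the worst history by a constant times the shortfall from the best, up to a smaller error. The per-step span of $V_n$ then contracts across scales.

### 5.2 Above the threshold

**Theorem 5 (Almost linear memory can be necessary).** *Fix $\gamma'>1$ and $\delta\in(0,1/4)$. There are an environment and an initial history $h_0$ with the following properties. The environment has twelve actions and four outcomes, all outcome probabilities are at least $\delta/8$, and $\gamma\le\gamma'$. For all sufficiently large $T$,*
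$$V_T(h_0)\ge(1-\delta)T,$$
*while every agent with at most $T^{1-\delta}$ bits of memory has expected return at most $\delta T$.*

This environment satisfies Assumption 1, and its windows predict the next outcome with error $O(m^{-1/2})$. Nevertheless, even with $\rho=0$ and unlimited data, every interval satisfying (1) has width at least $(1-2\delta)T$ when $m\le T^{1-\delta}/6$.

In the construction (Appendix A.6), the agent must report past signals through its actions. A reporting error produces a bias of about $c/\sqrt t$ in the signal $t$ steps later. A test for this bias has both error probabilities at most of order $t^{-c^2/8}$. These bounds are summable exactly when $c^2/8>1$, and $c^2/8$ also bounds $\gamma$.

### 5.3 Linear width and learning

**Theorem 6 (Width linear in the radius).** *Under Assumption 1, if $b(m)=O(m^{-1/2}(\log m)^{-2})$, then $\omega_T(\varepsilon)\le CT\varepsilon$ for all $T$ and $\varepsilon\in(0,1]$. Hence calibrated sets satisfy $U(e_m)-L(e_m)\le2CT\,d_m$.*

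The proof (Appendix A.7) establishes $v_n=O(n)$ and then changes measure on segments of length $\varepsilon^{-2}$.

**Corollary 7 (Certification from one trajectory).** *Let Assumption 1 hold, with a supplied bound $b(m)\le b_0m^{-\alpha}$ for some $\alpha>1/2$. Log $N$ steps of a policy whose action probabilities are bounded below. Calibrate the windows $m_0\le m\le\log N$, and select the one with the largest $L(e_m)$. For $N\ge N_0(\delta)$, with probability at least $1-2\delta$, simultaneously for all $T$,*
$$J^\star-J(\widehat\pi)\le\min_mU(e_m)-\max_mL(e_m)\le CT\big((\log N)^{-\alpha}+\rho\big).$$
*For $\rho=0$ and $T\ge2\lceil2\log_2N\rceil$, the order $T(\log N)^{-\alpha}$ cannot in general be improved by any confidence interval for $J^\star$ with failure probability $\delta\le1/4$.*

The proof is in Appendix A.8.

## 6 CONCLUSION

We located the boundary at which fading dependence on the past stops justifying bounded memory. Below $\gamma=1$, windows support certified control at every horizon. Above it, almost linear memory can be necessary. The case $\gamma=1$ and the best exponent $\kappa$ are not determined here. Our positive results require communication, and calibration from data still needs a supplied variation bound.

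## A APPENDIX

### A.1 Conventions used in the proofs

Only countably many histories are reachable from a fixed start, so no measurability issues arise. Policies and stopping times may use private randomness. Dynamic programming gives
$$V_i(h)+\underline V_j\le V_{i+j}(h)\le V_i(h)+\overline V_j.\tag{A.1}$$
Thus $\overline V$ is subadditive and $\underline V$ is superadditive. Comparing them at horizon $t\ell$ gives $\underline V_t/t\le\overline V_\ell/\ell$ for all $t,\ell\ge1$.

A conditional on the nominal support, within TV distance $\varepsilon_t$ of the nominal one, has chi-square divergence at most $2\varepsilon_t^2/\eta$ from it. Under a common policy, successive conditioning therefore bounds the divergence of the path laws by
$$1+\chi^2\le\prod_t(1+2\varepsilon_t^2/\eta).\tag{A.2}$$

### A.2 Proof of Proposition 1

*Proof.* Choose a minimizing distribution in each pessimistic backup. These choices define a time-dependent environment whose kernel depends only on the window. By backward induction, its full-history optimal value is $L(e_m)$. It is a $d_m$-perturbation because the sets contain the nominal conditionals. Maximizing distributions represent $U(e_m)$ in the same way. Both values are thus within $\omega_T(d_m)$ of $V_T(h_0)$.

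An $\varepsilon$-perturbation changes a $j$-step law by at most $j\varepsilon$ in TV, so $\omega_j(\varepsilon)\le j^2\varepsilon$.

For (3), split the horizon into a first segment of length $j\le n$ and $Q\le T/n$ segments of length $n$. On each later segment, the perturbed optimal value from every history lies in $[\underline V_n-\omega_n(\varepsilon),\overline V_n+\omega_n(\varepsilon)]$. Applying the argument for (A.1) in both environments gives
$$\omega_T(\varepsilon)\le\omega_j(\varepsilon)+Q\big(\omega_n(\varepsilon)+\operatorname{span}(V_n)\big).\qquad\square$$

### A.3 Proof of Lemma 2

*Proof.* **(i) Addition.** For every real $w$, we have $\mathbb E[X+w]_+^2\le[w]_+^2+v_n$; for negative $w$, compare with $w=0$. Apply this conditionally to $X_Q,X_{Q-1},\dots,X_1$.

**(ii) Change of measure.** Assume $\chi>0$. For every policy and $w\ge0$, Cauchy–Schwarz gives
$$\widetilde{\mathbb E}X\le\sqrt{(1+\chi^2)(w^2+v_n)}-w.$$
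At $w=\sqrt{v_n}/\chi$, the right side equals $\chi\sqrt{v_n}$. For a nominal optimal policy, $\mathbb EX=0$, and taking $w=n$ in the definition of $v_n$ shows $\mathbb EX^2\le v_n$. That policy therefore has $\widetilde{\mathbb E}X\ge-\chi\sqrt{v_n}$.

**(iii) Large shifts.** Let $g=1+\sqrt{f_n(0)}$, so that $\beta=4g+s_n+1$. For $w\ge0$, define
$$\phi(w)=\sup_{j\le n,\,h,\,\pi}\mathbb E\max\{X,-w\}.$$
This function is nonincreasing, and $0\le\phi\le g$. We show that $\phi(w+\beta)\le\phi(w)/2$.

The process $\Xi_t=G_t+V_{j-t}(H_t)-V_j(h)$ is a supermartingale with $\Xi_0=0$ and $\Xi_j=X$. Its increments are at least $-1-s_n$. Let $\tau$ be the first time that $\Xi_t\le-4g$, with $\tau=\infty$ if there is none.

On $\{\tau\le j\}$, we have $\Xi_\tau\ge-\beta$, and $X-\Xi_\tau$ is the excess of the remaining segment. On the complement, $X>-4g$. Consequently,
$$\mathbb E\max\{X,-w-\beta\}\le\mathbb E\,\Xi_{\tau\wedge j}+\mathbb P(\tau\le j)\,\phi(w).$$
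If $\mathbb P(\tau\le j)\le1/2$, this is at most $\phi(w)/2$. Otherwise, $\mathbb E\,\Xi_{\tau\wedge j}\le-2g+\mathbb E[X]_+\le-g$, and the right side is nonpositive.

It follows that $\phi(w)\le2g\,2^{-w/\beta}$. The derivative of $\mathbb E[X+w]_+^2-w^2$ is $2\mathbb E\max\{X,-w\}\le2\phi(w)$. Integrating from $w_0$ to infinity and using $g\le\beta/4$ proves the claim. $\square$

### A.4 Proof of Lemma 3

*Proof.* Along a common path, the agreement length $m$ runs from $k$ to $\lambda k-1$. At agreement length $m$, let $p,p'$ be the two outcome laws. They have the same support. Put $x=\log(p'/p)$ and $\varrho=\sum_y\sqrt{pp'}$. Then
$$|x|\le b(m)/\eta\le Cm^{-1/2},\qquad \varrho\ge1-\gamma_0/m.$$

Let $\mathsf M$ be the path law obtained from the given policy and the outcome laws $\sqrt{pp'}/\varrho$. Since
$$\sum_y\sqrt{pp'}\,2\sinh(x/2)=\sum_y(p'-p)=0,$$
the conditional mean of $x$ under $\mathsf M$ has magnitude at most $Cm^{-3/2}$. Its conditional variance is at most $C/m$.

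Let $\Lambda_t$ be the running sum of these log ratios. Doob's inequality gives $\mathbb E_{\mathsf M}\max_t|\Lambda_t|\le C_0\sqrt{\log\lambda}$, with $C_0$ independent of $k$ and $\lambda$. Set $w=2C_0\sqrt{\log\lambda}$. The full-length paths with $\max_t|\Lambda_t|\le w$ have $\mathsf M$-probability at least $1/2$. On each such path,
$$\min\{P,P'\}\ge\sqrt{PP'}\,e^{-w/2}\ge\mathsf M\,e^{-w/2}\prod_{m=k}^{\lambda k-1}(1-\gamma_0/m)\ge C^{-1}\lambda^{-\gamma_0}e^{-w/2}\,\mathsf M,$$
where $C$ is also independent of $k$ and $\lambda$. For sufficiently large $\lambda$, their total common mass is at least $\lambda^{-\gamma_1}$.

Stop when $|\Lambda_t|$ first exceeds $w$, or when the block ends. The stopped likelihood ratio is at most $B=e^w/\eta$. The paths counted above are not stopped early, so a maximal coupling of the stopped laws has the required success probability. $\square$

### A.5 Proof of Theorem 4

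Define
$$x_n=1+s_n+\sqrt{v_n},\qquad o_i=\frac{\operatorname{span}(V_{k_i})}{k_i},\qquad z_i=\frac1{k_i}\sum_{j\le i}\Big(\frac{k_i}{k_j}\Big)^{\gamma_1}x_{k_j}.$$

**Lemma A.1 (Harnack inequality).** *There are a power $M$ of $\lambda$ and a constant $C_1\ge1$ such that, for $\ell=k_i\le k=k_J$ and $c=\overline V_\ell/\ell$,*
$$c-\frac{\underline V_k}k\le C_1\Big(c-\frac{\overline V_{Mk}}{Mk}\Big)+C_1\Big(\frac\ell k\Big)^{1-\gamma_1}z_i.$$

*Proof.* Call $S_t=ct-G_t$ the *shortfall*.

**Mean shortfall.** Let $\Phi=\ell^{-1}\sum_{j<\ell}V_j$. Averaging the Bellman inequalities shows that $G_t-ct+\Phi(H_t)$ is a supermartingale under every policy. Its increments are bounded, and $\operatorname{span}(\Phi)\le s_\ell$. Thus every integrable stopping time satisfies
$$\mathbb ES_\tau\ge-s_\ell.\tag{A.3}$$

**Negative part of the shortfall.** We claim that every stopping time $\tau\le k_j$ satisfies
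$$\mathbb E[-S_\tau]_+\le\epsilon_j:=\begin{cases}2x_{k_j},&j\le i,\\2(k_j/\ell)^{1/2}x_\ell,&j>i.\end{cases}\tag{A.4}$$
For $t\le n$, (A.1) and $\underline V_t\le ct$ give
$$G_t-ct\le G_t+V_{n-t}(H_t)-V_n(h)+2s_n.\tag{A.5}$$

If $j\le i$, take $n=k_j$ and switch to an optimal continuation at $\tau$. Then (A.5) says that $-S_\tau\le\mathbb E[X\mid\mathscr F_\tau]+2s_n$, where $\mathscr F_\tau$ is the past at $\tau$. Now use Jensen's inequality and $\mathbb E[X]_+\le\sqrt{v_n}$.

If $j>i$, split the horizon into $k_j/\ell$ segments of length $\ell$. After $\tau$, play optimally within each segment. On a complete segment, the reward minus $c\ell$ is at most the excess. Applying (A.5) to the interrupted segment gives $-S_\tau\le\mathbb E[\sum_qX_q\mid\mathscr F_\tau]+2s_\ell$. Lemma 2(i) completes the proof of (A.4).

**Imitation.** Fix $h,h'$. Let the guide use an $Mk$-step optimal policy from $h$, extended arbitrarily. Run $\mathrm{Sync}_J$, but halt after any block that takes the guide's time beyond $(M-1)k$. By (4) and Markov's inequality, a sufficiently large fixed $M$ makes the probability of halting before completion at most $1/2$.

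Let $\sigma$ and $\sigma'$ be the times used by the guide and follower. Blocks have length at most $k$, so $\sigma\le Mk$. Applying (A.3) to the guide's remaining steps gives
$$\mathbb ES_\sigma\le cMk-V_{Mk}(h)+s_\ell.$$

Within a level-$j$ block, the shortfalls $S$ and $S'$ of the two processes are the same function of the stopped path. Conditional on the past, Lemma 3 and (A.4) give
$$\mathbb ES'\le B\,\mathbb E[S]_+\le B(\mathbb ES+\epsilon_{j+1}).$$
Each call of $\mathrm{Sync}_0$ adds at most a constant to the follower's expected shortfall. Summing with (4),
$$\mathbb ES'_{\sigma'}\le B\big(cMk-V_{Mk}(h)+s_\ell\big)+C\sum_{j\le J}(k/k_j)^{\gamma_1}\epsilon_j.$$
The terms with $j\le i$ sum to $2(k/\ell)^{\gamma_1}\ell z_i$. Because $\gamma_1>1/2$, the remaining terms sum to at most $C(k/\ell)^{\gamma_1}x_\ell$. Since $1+s_\ell\le x_\ell\le\ell z_i$,
$$\mathbb ES'_{\sigma'}\le B\big(cMk-V_{Mk}(h)\big)+C(k/\ell)^{\gamma_1}\ell z_i.\tag{A.6}$$

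**Returning to a fixed horizon.** Put $\Delta=ck-\underline V_k\ge0$. Applying (A.3) to the last $k-t$ steps of a $k$-step optimal policy shows that $ct-\underline V_t\le\Delta+s_\ell$ for $t\le k$.

If $\sigma'<k$, let the follower play optimally until time $k$. This adds expected shortfall at most $k_0$ if synchronization finished, and at most $\Delta+s_\ell$ otherwise. Removing any steps after time $k$ adds at most $s_\ell$, by (A.3). Hence
$$ck-V_k(h')\le\mathbb ES'_{\sigma'}+k_0+\tfrac12(\Delta+s_\ell)+s_\ell.$$
Substitute (A.6), take the supremum over $h'$ and the infimum over $h$, and move $\Delta/2$ to the left. Dividing by $k$ proves the lemma. $\square$

*Proof of Theorem 4.* Keep the preceding notation. Let $k_I=Mk$ and $\vartheta=(\ell/k)^{1-\gamma_1}$.

**Span recursion.** Put $\delta_1=c-\underline V_k/k$ and $\delta_2=c-\overline V_{Mk}/(Mk)$. Superadditivity of $\underline V$ gives $\delta_1\le o_i$ and $o_I\le\delta_1-\delta_2$. Lemma A.1 gives $\delta_2\ge\delta_1/C_1-\vartheta z_i$. Therefore
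$$o_I\le(1-1/C_1)\,o_i+\vartheta z_i.\tag{A.7}$$

**Fluctuation recursion.** Let $n=Q\ell$. Split any horizon at most $n$ into segments of length $\ell$ and a remainder. By (A.1), $s_n\le no_i+s_\ell$, and the total excess is at most the sum of the segment excesses plus $no_i+s_\ell$. Lemma 2(i) gives
$$\sqrt{f_n(0)}\le\sqrt{Qv_\ell}+no_i+s_\ell.$$
Lemma 2(iii), with $w_0=0$, now yields $x_n\le C(no_i+\sqrt Q\,x_\ell)$. Substituting this in the definition of $z_I$,
$$z_I\le\Big(\frac\ell{k_I}\Big)^{1-\gamma_1}z_i+C\sum_{i<j\le I}\Big(\frac{k_j}{k_I}\Big)^{1-\gamma_1}\Big(o_i+\sqrt{\ell/k_j}\,z_i\Big)\le C_2o_i+C_2\vartheta z_i.\tag{A.8}$$
The geometric sums use $1/2<\gamma_1<1$, and $C_2$ does not depend on $i$ or $J$.

**Contraction.** Fix $J-i$ so large that $\vartheta\le1/(8C_1C_2)$. For $\Psi_i=o_i+z_i/(2C_1C_2)$, inequalities (A.7) and (A.8) imply
$$\Psi_I\le\big(1-1/(2C_1)\big)\Psi_i.$$
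The difference $I-i$ is fixed. Thus $\operatorname{span}(V_n)/n\le Cn^{-2\kappa}$ along a geometric sequence of horizons $n$, for some $\kappa\in(0,1/2]$. Choose $n$ in that sequence within a constant factor of $\varepsilon^{-1/2}$. Proposition 1 gives
$$\omega_T(\varepsilon)/T\le n\varepsilon+Cn^{-2\kappa}\le C\varepsilon^\kappa.$$
The interval bound follows from Proposition 1 and (1). For the last assertion, take $\rho=0$ and let each set be the closure of the nominal conditionals at its window and action. Then $d_m=b(m)=O(m^{-1/2})$. $\square$

### A.6 Proof of Theorem 5

*Proof.* Notation introduced in this proof is local to it.

**Parameters.** An action consists of a *claim* bit, a *marker* bit, and a *letter* in $\{0,1,\#\}$. An outcome consists of a *signal* $\xi_t\in\{-1,1\}$ and a reward $R_t\in\{0,1\}$. Put $c=\sqrt{8\gamma'}$ and $q=\lceil4/\delta\rceil$. For levels $r\ge r_0$, define
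$$\ell_r=2^{qr},\quad N_r=2^r,\quad K_r=\lceil r^{2/(\gamma'-1)}\rceil,\quad F_r=(N_r+1)\ell_r,\quad E_r=\ell_r/2^{r+2}.$$
The integer $r_0$ will be large in terms of $\gamma'$ and $\delta$. Let $\Sigma_j=\sum_{i=1}^j(i+4)^{-1}$. Since $\Sigma_j\ge\log((j+5)/5)$,
$$\sum_{j\ge K_r}e^{-\gamma'\Sigma_j}\le Cr^{-2},\tag{A.9}$$
where $C$ depends only on $\gamma'$. This is where $\gamma'>1$ is needed.

**Reporting rules.** A *clock* is a map $n(t)=t+n_0$ with integer $n_0$. Let $\nu(n)$ be the exponent of the largest power of two dividing $n$, with $\nu(0)=\infty$. Time $t$ is an *$r$-slot* if $\nu(n(t))=r$. An *$r$-frame* is an interval of $\ell_r$ times that starts when $n(t)\equiv2^r\pmod{\ell_r}$. It contains $2E_r$ such slots, the first at its start.

The *record* of a frame lists the $E_r$ signals immediately before it, followed by the signal sums of the preceding $N_r$ frames. For large $r_0$, it has a fixed injective encoding in $2E_r-1$ bits, with one bit for each listed signal.

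Let $W_1,\dots,W_{N_r}$ be the recorded sums divided by $\sqrt{\ell_r}$, newest first. The record is *alarming* if
$$\sum_{i=1}^{N_r}W_i\ge N_r^{3/4},\tag{A.10}$$
or if, for some $j\in[K_r,N_r]$,
$$\sum_{i=1}^j\frac{W_{j+1-i}}{\sqrt{i+4}}\ge\frac c2\,\Sigma_j.\tag{A.11}$$

A two-sided sequence of steps *obeys rule $r$* if, for some clock:

(a) the marker equals $\nu(n(t))\bmod2$ whenever $\nu(n(t))\le r+1$;

(b) the letters in the $r$-slots of each frame spell $\#$ followed by its record;

(c) no claim is made in a frame with an alarming record.

Time $t$ is an *$r$-violation* if the word $(A_{t-2\ell_r},Y_{t-2\ell_r},\dots,Y_{t-1},A_t)$ occurs in no sequence obeying rule $r$. Let $D_r(t)$ be the time since the last $r$-violation at or before $t$, or infinity if there is none.

**The environment.** Given the history and action, the signal and reward are independent. The signal has mean
$$\theta_t=\sup_{r\ge r_0}\frac c{\sqrt{2\ell_r+D_r(t)}},$$
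which lies in $[0,1/2]$ for large $r_0$. Call $t$ *paid* if a claim is made and $D_{r_0}(t)>F_{r_0}$. The reward has mean $1-\delta/2$ at paid times and $\delta/2$ otherwise. This kernel is time homogeneous, and every outcome has probability at least $\delta/8$.

Suppose $h\sim_mh'$ and the same action is used. If $2\ell_r+D_r(t)\le m$ for one history, the shared steps determine $D_r(t)$, so both histories give the same value. Otherwise, both level-$r$ terms are below $c/\sqrt m$. The two signal means are therefore equal, or both lie in $[0,c/\sqrt m]$. The reward laws agree for large $m$. Expanding the Hellinger distance about the fair coin gives
$$\Gamma(m)\le(1+o(1))\frac{c^2}{8m}=(1+o(1))\frac{\gamma'}m.$$

**A good full-history policy.** Let $h_0$ have all signals equal to $-1$, make no claims, and follow all rules with the clock $n(t)=t$. The rules are compatible because different levels use disjoint slots and records involve only earlier signals. Continue to follow every rule, and claim whenever no current record is alarming.

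There are no violations, so new signals are independent and fair. Alarms are increasing events in the signals, so the initial signals can only make them less likely. By Hoeffding's inequality, the probability of a level-$r$ alarm at a given time is at most
$$e^{-\sqrt{N_r}/2}+\sum_{j\ge K_r}e^{-c^2\Sigma_j/8}\le Cr^{-2}.$$
For large $r_0$, these bounds sum to at most $\delta/2$. Hence $V_T(h_0)\ge(1-\delta)T$.

**Reports without violations are accurate.** Now consider any agent. Suppose no time in $[s,t]$ is an $r$-violation. Each word tested in this interval then has a valid clock.

Two clocks $n,n'$ valid on $\ell_r$ common consecutive times agree modulo $\ell_r$. Indeed, suppose $i=\nu(n-n')\le r$. At a common time $t'$ with $\nu(n(t'))=i+1$, we have $\nu(n'(t'))=i$, and rule (a) prescribes different markers. The clocks therefore have the same $r$-slots. The letter $\#$ then forces the same frames. Consequently, the word tested at time $s$ determines the frames throughout $[s,t]$.

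Two consecutive complete frames in $[s,t]$ lie in one tested word. The second written record is therefore the correct update of the first, using the true signals of the first frame. The word tested at $t$ contains the frame preceding the current one, so it determines the current record by one more update. By induction and rule (c), we obtain:

> **(∗)** Suppose a claim is made at $t$, and the $j\le N_r$ frames preceding the current frame lie in $[s,t]$. Then their true sums fail (A.11) if $j\ge K_r$, and fail (A.10) if $j=N_r$.

**Classification of paid times.** Let $r_*$ be the largest level with $\ell_{r_*}\le T^{1-\delta/2}$. Since $1/q\le\delta/4$,
$$F_{r_*}=o(T),\qquad E_{r_*}\ge T^{1-3\delta/4}/C.$$
Discard the first $2F_{r_*}$ times. At a paid time $t$, consider the least level $r\le r_*$ with $D_r(t)\le F_r$, if one exists. It exceeds $r_0$. Thus $t$ has one of the following types:

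- $\mathrm A_r$: $(K_r+3)\ell_r\le D_r(t)\le F_r$, for some $r_0<r\le r_*$;
- $\mathrm B_r$: $D_r(t)<(K_r+3)\ell_r$ and $D_{r-1}(t)>F_{r-1}$, for some $r_0<r\le r_*$;
- $\mathrm C$: $D_{r_*}(t)>F_{r_*}$.

**Type $\mathrm A_r$: an old violation is detected.** Write $\ell=\ell_r$. Call an $r$-violation $s\ge1$ *quiet* if $(s,s+\ell]$ contains no $r$-violation. At most $T/\ell$ quiet violations have $s+\ell\le T$.

Quietness is decided before the signal at time $s+\ell$ is drawn. So is the first frame start $u\in[s+\ell,s+2\ell)$. In the $i$th interval of length $\ell$ starting from $u$, we have $D_r\le(i+2)\ell$, whatever the agent does. Every signal there has conditional mean at least $c/\sqrt{(i+4)\ell}$.

Compute the statistic in (A.11) from the true signals of the first $j$ intervals. Its conditional means sum to at least $c\Sigma_j$, and its squared weights sum to $\Sigma_j$. Conditional on the past when quietness is decided, the Azuma–Hoeffding inequality bounds the probability that it is below $c\Sigma_j/2$ by $e^{-\gamma'\Sigma_j}$.

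The last violation before a time of type $\mathrm A_r$ is quiet. That time lies in interval $j+1$ for some $j\in[K_r,N_r]$, and (∗) forces the event just bounded. By (A.9), the expected number of such times is at most
$$\frac T\ell\cdot\ell\sum_{j\ge K_r}e^{-\gamma'\Sigma_j}\le CTr^{-2}.$$

**Type $\mathrm B_r$: frequent violations are detected one level lower.** Write $\ell=\ell_{r-1}$ and $N=N_{r-1}$. Let $\mathcal I=\{t:D_r(t)<(K_r+3)\ell_r\}$. On $\mathcal I$,
$$\theta_t\ge c\big/\sqrt{2^q(K_r+5)\ell}.$$
Call $t\in\mathcal I$ *sparse* if $|\mathcal I\cap(t-N\ell,t]|\le2r^{-2}N\ell$. Any interval of length $N\ell$ contains at most $2r^{-2}N\ell$ sparse times, as is seen by considering its last one. There are thus at most $4Tr^{-2}$ sparse times in $[1,T]$.

Suppose $t$ has type $\mathrm B_r$ and is not sparse. Let $u\in(t-\ell,t]$ start its $(r-1)$-frame. The interval $[u-N\ell,u)$ contains at least $(2r^{-2}N-1)\ell\ge r^{-2}N\ell$ times of $\mathcal I$. For large $r_0$, the conditional means in the true statistic (A.10) sum to at least
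$$\frac{cN}{r^2\sqrt{2^q(K_r+5)}}\ge2N^{3/4}.$$
By (∗), its martingale part is below $-N^{3/4}$. For each fixed $u$, this has probability at most $e^{-\sqrt N/2}$. A union bound over $u$ gives $\ell e^{-\sqrt N/2}\le r^{-2}$ for large $r_0$. The expected number of times of type $\mathrm B_r$ is therefore at most $5Tr^{-2}$.

**Type $\mathrm C$: accurate reporting needs memory.** Write $r=r_*$ and $\ell=\ell_r$. At a time $t$ of this type, the preceding frame starts at some $u\in(t-2\ell,t-\ell]$. Its letters at times $u+2^{r+1}i$, for $1\le i\le E_r$, reproduce the string $\boldsymbol\xi=(\xi_{u-E_r},\dots,\xi_{u-1})$.

Fix $u$. For a memory state $z$, let $Q_z$ be the law of the next $\ell$ steps when the agent starts in state $z$ at time $u$ but the environment starts at $h_0$. By (A.2) and $b(m)=O(m^{-1/2})$, the actual conditional law satisfies $1+\chi^2\le C\ell^C$ relative to $Q_{Z_u}$.

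Each value of $\boldsymbol\xi$ has probability at most $(3/4)^{E_r}$. Cauchy–Schwarz and Jensen's inequality give
$$\begin{aligned}\mathbb P(\text{the letters reproduce }\boldsymbol\xi)^2&\le C\ell^C\sum_z\sum_x\mathbb P(\boldsymbol\xi=x)\,Q_z(\text{the letters reproduce }x)\\&\le C\ell^C\,2^{T^{1-\delta}}(3/4)^{E_r}.\end{aligned}$$
This tends to zero faster than any power of $T$. After a union bound over $u$, the expected number of times of type $\mathrm C$ is $o(T)$.

**Conclusion.** The expected number of paid times is at most $CT\sum_{r>r_0}r^{-2}+o(T)$, with this $C$ independent of $r_0$. Choosing first $r_0$ and then $T$ large makes it at most $\delta T/2$. Unpaid times contribute expected reward at most $\delta T/2$. $\square$

### A.7 Proof of Theorem 6

*Proof.* Here $\gamma=0$, so synchronization is available.

**The span is small relative to the fluctuations.** For $k\ge\max\{k_0,2\}$, we have $\sum_{m\ge k}b(m)^2\le C(\log k)^{-3}$. By (A.2) and Lemma 2(ii),
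$$|V_j(h)-V_j(h')|\le C(\log k)^{-3/2}\sqrt{v_n}\qquad(h\sim_kh',\ j\le n).$$
For arbitrary $h,h'$, run $\mathrm{Sync}_J$ with a $j$-step optimal guide. Then let the follower play optimally for any remaining steps. Rewards lie in $[0,1]$, so
$$V_j(h)\le\mathbb E[V_j(H_\sigma)+\sigma],\qquad V_j(h')\ge\mathbb E[V_j(H'_{\sigma'})-\sigma'].$$
Choose $k_J\ge2$ of order $n^{1/4}$ and apply (4). For $n\ge2$, this gives
$$s_n\le C(\log n)^{-3/2}\sqrt{n+v_n}.\tag{A.12}$$

**Doubling.** Split a horizon at most $2n$ into two segments of length at most $n$. By (A.1), $X\le X_1+X_2+s_n$. Lemma 2(i) gives
$$f_{2n}(w_0)\le2v_n+2w_0s_n+s_n^2.$$
Let $y_i=1+v_{2^i}/2^i$, and take $n=2^i$ with $i\ge2$. By (A.12), the constant in Lemma 2(iii) at horizon $2n$ satisfies $\beta\le C\sqrt{ny_{i+1}}$. Also, $s_n\le Ci^{-3/2}\sqrt{ny_{i+1}}$. Choosing $w_0=2\beta\log_2i$ yields
$$y_{i+1}\le y_i+Ci^{-3/2}(\log i)\,y_{i+1}.$$
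The coefficients are summable and each $y_i$ is finite, so the sequence is bounded. Thus $v_n\le Cn$ and $s_n\le C\sqrt n$.

**Perturbation.** Let $n=\lceil\varepsilon^{-2}\rceil$. For $j\le n$, (A.2) gives $\chi^2\le Cj\varepsilon^2$. Lemma 2(ii), applied with $v_j$, gives $\omega_j(\varepsilon)\le Cj\varepsilon$. Since $s_n/n\le C\varepsilon$, Proposition 1 proves both assertions. $\square$

### A.8 Proof of Corollary 7

*Proof.* **Upper bound.** Let $\pi_{\min}>0$ bound the logging probabilities below, and take $D$ to be an integer. From any history, the logger reaches a prescribed admissible $m_0$-window within $2D$ steps with probability at least $\pi_{\min}^{2D}/2$. It then extends this to a prescribed admissible $m$-window and action with probability at least $(\pi_{\min}\eta)^m$.

Each stretch of $2D+m$ steps therefore visits a given pair with conditional probability at least $e^{-Cm}$. Choose $m=\lfloor c\log N\rfloor$ with $c$ small enough that this is at least $N^{-1/4}$. The number of pairs is polynomial in $N$. For large $N$, binomial domination and a union bound show that all counts for this window length exceed $\sqrt N$ with probability at least $1-\delta$.

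On that event, (2) gives $d_m\le C((\log N)^{-\alpha}+\rho)$. Intersect it with the calibration event, and apply (1) and Theorem 6. Neither event depends on $T$.

**Lower bound.** Take two actions, uniform logging, and an initial history containing only action $0$. In one environment, all rewards are fair coins. In another, the reward mean increases by $m^{-\alpha}/4$ whenever the last $m=\lceil2\log_2N\rceil$ actions equal $1$. Both satisfy the hypotheses with $b_0=\eta=1/4$.

The two logs have TV distance at most $N2^{-m}\le1/N$, while the optimal values differ by $(T-m)m^{-\alpha}/4$. In the first environment, an interval valid for both must contain both values with probability at least $1-2\delta-1/N$. Its width is then at least $Tm^{-\alpha}/8$. $\square$

## B RELATION TO FINITE-MEMORY CONTROL AND CHAINS OF INFINITE ORDER

**Finite-memory control.** COR-FQI and the validity statements (1)–(2) are due to Anonymous (2027). We analyze the width of their interval without changing the algorithm. Ortner et al. (2014) bound approximation loss using the diameter of a true finite Markov model. Kara and Yüksel (2022) use filter stability, and Leon and Kara (2026) treat infinite-order noise with exponential forgetting. Theorems 4 and 6 allow nonsummable variation and unbounded value span.

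**Uncontrolled chains.** Johansson et al. (2012) introduced Hellinger block couplings and proved uniqueness of the stationary law for variation $o(m^{-1/2})$. Berger et al. (2023) extended this to logarithmic variation at most $c/\sqrt m$ with $c<2$, which gives $\gamma<1/2$ in our normalization. Our synchronization builds on their geometric blocks. We estimate overlap by the classical Chernoff tilting argument and stop each block when its likelihood ratio grows, which lets a controller bound the cost of imitation. Chazottes et al. (2020) obtain perturbation bounds for uncontrolled chains under summable variation or a Dobrushin condition. Theorem 5 uses noiseless actions in an essential way and makes no assertion about uncontrolled chains.

**Other ideas used.** Deducing Hölder regularity from a Harnack inequality follows Moser (1961). Lemma 2(iii) uses a stopping argument in the manner of John and Nirenberg (1961), and the doubling recursion resembles that of Ibragimov (1975). The tests in Theorem 5 are related to review strategies (Radner, 1985). Its hierarchy of checks draws on the approach of Gács (2001), and its slot schedule is the standard Toeplitz construction.
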